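# Round-off Acts as a Random Seed: Decoupling of Same-Seed SGD Runs near Interpolating Minima of Normalized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments show that perturbing stochastic gradient descent (SGD) in the last bit, with the minibatches fixed, changes test performance about as much as drawing new minibatches. We prove a form of this equality for scale-invariant networks trained without momentum, modeling rounding errors as independent uniform variables. Let $b$ be the number of bits and let $\varepsilon\to0$ be, to first order, the learning rate times the weight decay. For any batch size and $\log(1/\varepsilon)\ll b\ll1/\varepsilon$, runs that share their minibatches can be coupled with runs that draw them independently, with an error exponentially small in $b$. With high probability the coupling succeeds unless two of the latter runs are away from a fixed compact set of stable interpolating minima at the same time. We then consider analytic networks started at a nondegenerate stable interpolating minimum, with a small fixed variation between minibatch losses and $\log^2(1/\varepsilon)\ll b\ll1/\varepsilon$. For these, round-off prevents such coincidences for order $1/\varepsilon$ steps after the first loss spike. Hence round-off asymptotically produces the same nonvanishing variance in a nondegenerate analytic test metric as redrawing every minibatch outside an arbitrarily small fraction of training around that spike.

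## 1. Introduction

Fixing the random seed is the usual way to make training repeatable. Sun, Lao, Yezzi and Sundaramoorthi (2024) found that it can achieve very little. For ResNet-56 on CIFAR-10, changing the minibatches gave a test accuracy standard deviation of 0.17. Keeping the minibatches and perturbing the last bit of the update gave 0.16 in single precision and 0.15 in double precision. They attributed the amplification to *restrained instabilities*, which are episodes of linear instability that the nonlinearity then shuts off.

Amplification alone does not explain these numbers. Two runs can be far apart and still strongly correlated, because they see the same data at every step. Why should round-off produce the *same* variance as the seed, and why does extra precision not help?

We answer these questions in a model of late training for normalized networks with weight decay. Near a stable interpolating minimum, the lasting effect of a minibatch is smaller than one rounding error. A run therefore responds to its minibatches only around loss spikes. Each spike amplifies round-off until it changes the time of the next spike. Two runs with the same seed then respond to disjoint parts of the minibatch sequence, and those parts are independent.

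Our contributions are as follows. **1.** For any batch size, we couple same-seed runs with re-seeded runs, provided the latter are not active at the same time (Theorem 4.1). **2.** For analytic networks with a nondegenerate minimum and small minibatch variation, we prove that the instability is restrained and that round-off randomizes its outcome, even given all the minibatches (Theorem 5.1). **3.** For these networks we deduce that, apart from a short window around the first spike, redrawing the minibatches adds asymptotically nothing to the variance caused by round-off (Theorem 5.2). This holds from polylogarithmically many bits up to any number sublinear in the length of training.

## 2. Related Work

Summers and Dinneen (2021) also observed that one-bit changes rival other sources of randomness. Jordan (2023) and Altıntaş et al. (2025) measured how this depends on the length of training and the time of the perturbation. On the theoretical side, Ahn et al. (2022) bound irreproducibility in convex optimization, and Ly and Gong (2025) relate it to riddled basins of attraction. To our knowledge, no earlier theorem equates the effects of round-off and re-seeding in network training.

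**Edge of Stability and Loss Spikes:** The Edge of Stability (Cohen et al., 2021) was explained through self-stabilization by Damian et al. (2022). Lyu et al. (2022) analyzed it for full-batch training of normalized networks with weight decay. Our Lemma B.1 uses their feedback mechanism. Lobacheva et al. (2021) documented recurring spikes in normalized networks, and Gao et al. (2026) proved delayed spikes for batch-normalized linear models. We use the Lyapunov exponent criterion of Chemnitz and Engel (2024) for stability under SGD. Gess and Heydecker (2026) study SGD spikes through the random walk of the log-amplitude, a picture familiar from on-off intermittency (Platt et al., 1993). Regis and Chewi (2026) discuss the floor that round-off places under a stable mode. Our subject is the joint law of several runs.

**Techniques:** Theorem 4.1 uses one-shot coupling (Roberts and Rosenthal, 2002). The idea that a process which reads a sparse random part of its input decorrelates from it comes from noise sensitivity (Schramm and Steif, 2010). Analyticity of a Lyapunov exponent under a cone condition is due to Ruelle (1979); we prove the case we need.

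## 3. Background: SGD, Rounding, and Stability

### 3.1 Rounded SGD

A minibatch $\beta$ is drawn from a finite set with probability $p_\beta>0$. Its loss $L_\beta$ is smooth on an open cone $\Omega\subset\mathbb R^d\setminus\{0\}$ and is *scale-invariant*: $L_\beta(cx)=L_\beta(x)$ for $c>0$. This is the standard model of a normalized network.

SGD with learning rate $\eta$ and weight decay $\lambda$ maps $x$ to $(1-\eta\lambda)x-\eta\nabla L_\beta(x)$. Put $e^{-\varepsilon}=1-\eta\lambda$ and divide the weights by $(\eta e^{\varepsilon})^{1/2}$. With rounding, a *run* is

$$X_{t+1}=y+\delta D(y)\zeta_t,\qquad y=e^{-\varepsilon}\big(X_t-\nabla L_{\xi_t}(X_t)\big),\qquad \delta=2^{-b}.\tag{1}$$

The minibatches $\xi_t$ are i.i.d. The errors $\zeta_t$ are i.i.d., uniform on $[-1,1]^d$, and independent of the minibatches. The matrix $D$ is smooth and invertible on $\Omega$. The choice $D(y)=\operatorname{diag}(y)$, away from zero weights, is the usual probabilistic model of floating point rounding. A run that leaves $\Omega$ is stopped.

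All limits are taken as $\varepsilon\to0$, with the losses fixed and $b=b(\varepsilon)$. "With high probability" (w.h.p.) means with probability tending to one.

### 3.2 Stable Minima

Let $M\subset\Omega$ be an embedded submanifold, invariant under scaling, on which every $\nabla L_\beta$ vanishes. The main example is a manifold of networks that interpolate the training data. Let $\pi$ be the nearest-point projection onto $M$.

At $z\in M$, each Hessian $\nabla^2L_\beta(z)$ vanishes on the tangent space and preserves the normal space $N_z$. Both spaces are constant along rays. Set

$$A_\beta(z)=\big(I-\nabla^2L_\beta(z)\big)\big|_{N_z},\qquad \Lambda(z)=\inf_n\frac1n\,\mathbb E\log\|A_{\xi_{n-1}}(z)\cdots A_{\xi_0}(z)\|.$$

The point $z$ is *stable* if $\Lambda(z)<0$. The stable points form an open subset of $M$.

### 3.3 The Two Experiments

Fix $k\ge2$. In both experiments, different runs have independent rounding errors.

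- *Same-seed runs* $X^1,\dots,X^k$ all use one minibatch sequence $\xi$.
- *Re-seeded runs* $Y^1,\dots,Y^k$ use sequences $\xi^1,\dots,\xi^k$ that agree on a deterministic set of times $W$ and are otherwise independent.

Taking $W=\emptyset$ gives fully independent runs.

## 4. Stable Training Forgets the Minibatches

Given a compact set $K$ of stable points, call a run *active* when its distance from $K$ exceeds $\delta^{9/10}$. The following result needs no assumption on the batch size or on what a run does while active (see Appendix A for the proof).

**Theorem 4.1 (Decoupling Inequality).** *Fix $K$ and $T>0$, and let $\log(1/\varepsilon)\ll b\ll1/\varepsilon$. For any $W$ and any initial points $X^i_0=Y^i_0$, the two experiments can be coupled so that*

$$\mathbb P\Big(\max_{i,\;t\le T/\varepsilon}|X^i_t-Y^i_t|>\delta^{4/5}\Big)\le\mathbb P\big(\text{two of the }Y^i\text{ are active at a common time }t\le T/\varepsilon,\ t\notin W\big)+o(1).$$

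The right side involves only the re-seeded experiment. It remains to show that re-seeded runs become active at different times.

## 5. Restrained Instabilities as an Explanation for the Equal Variances

### 5.1 Network and Loss

Fix $z_0\in M$. Let $L=\sum p_\beta L_\beta$, and let the *sharpness* $S(z)$ be the largest eigenvalue of $\nabla^2L(z)$. We write $\nabla S$ for its gradient along $M$. We assume:

- **(A1)** $L_\beta=L+\sigma E_\beta$ with $\sum p_\beta E_\beta=0$. The functions $L,E_\beta$ are real-analytic and scale-invariant, and their gradients vanish on $M$, which is analytic.
- **(A2)** $\nabla^2L(z_0)$ is positive definite on $N_{z_0}$. The eigenvalue $S(z_0)$ is simple and less than $2$, with unit eigenvector $e$.
- **(A3)** The numbers $g_\beta=e^\top\nabla^2E_\beta(z_0)e$ are not all zero.
- **(A4)** The test metric $f$ is bounded and measurable. Near the ray through $z_0$ it is analytic and scale-invariant, and $\langle\nabla f,\nabla S\rangle\ne0$ at $z_0$.

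The minibatch variation $\sigma>0$ will be small but fixed, which models large batches. In our units, $S<2$ is the classical step size condition. Assumption (A4) is needed only for statements involving $f$.

For example, take a weight-normalized Swish network $\mathcal N$ of any depth, with minibatches that weight the examples slightly differently:

$$L_\beta(x)=\sum_i(1+\sigma c_{\beta i})\big(\mathcal N(x;I_i)-y_i\big)^2,\qquad \sum_\beta p_\beta c_{\beta i}=0.$$

If $z_0$ interpolates and the gradients $\nabla\mathcal N(z_0;I_i)$ are linearly independent, then (A1) and positive definiteness hold near its ray. The other requirements are the step size condition and nondegeneracy conditions.

Weight decay moves a point of $M$ toward the origin, which raises its sharpness. Let $z_*$ be the point with $S=2$ on the ray through $z_0$. For small $\sigma$, Appendix B constructs an analytic function $\Phi$ on $M$ near this ray such that

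$$\Lambda\big(e^{-\Phi(z)}z\big)=0,\qquad \Phi(e^sz)=\Phi(z)+s,\qquad \Phi=\tfrac12\log(2/S)+O(\sigma).$$

Points with $\Phi>0$ are stable, and $\Phi(z)/\varepsilon$ is the number of steps until weight decay makes $z$ unstable.

### 5.2 Round-off Randomizes Each Spike

**Theorem 5.1 (One Restrained Instability).** *Assume (A1)–(A4) and $\log^2(1/\varepsilon)\ll b\ll1/\varepsilon$. There are $R_0,\sigma_0,C_*>0$ and, for each fixed $\sigma\in(0,\sigma_0)$, a function $\omega$ with $\omega(h)\to0$ as $h\downarrow0$, such that the following holds.*

*Suppose $\operatorname{dist}(X_0,M)\le\delta^{9/10}$ and $X_0\to z\in M$, where $\Phi(z)>0$ and $z_c=e^{-\Phi(z)}z$ is within $R_0/4$ of $z_*$. Let $\theta$ be the first time the run returns to within $\delta^{9/10}$ of $M$ after having been at distance at least $\varepsilon$. Put $\hat Z=\pi(X_\theta)$. Then $\varepsilon\theta\to\Phi(z)$ in probability, and w.h.p.*

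$$\max_{t\le\theta}\operatorname{dist}(X_t,M)\le C_*\sigma,\qquad 0<\Phi(\hat Z)\le C_*\sigma,\qquad |\hat Z-z_c|\le C_*\Phi(\hat Z).\tag{2}$$

*Moreover, for $F\in\{\Phi,f\}$ and $h>0$,*

$$\limsup_{\varepsilon\to0}\ \mathbb E\sup_{c\in\mathbb R}\mathbb P\big(|F(\hat Z)-c|\le h\ \big|\ \xi\big)\le\omega(h).\tag{3}$$

In (3) we condition on the whole minibatch sequence, so round-off is the only randomness left. Although $\delta\to0$, it spreads the time of the next spike over order $1/\varepsilon$ steps. The proof is in Appendices B and C.

### 5.3 Round-off Is Equivalent to Re-seeding

For $n=\lfloor T/\varepsilon\rfloor$, define

$$V_{\rm round}=\tfrac12\mathbb E\big(f(X^1_n)-f(X^2_n)\big)^2,\qquad V_{\rm seed}=\tfrac12\mathbb E\big(f(Y^1_n)-f(Y^2_n)\big)^2.$$

For runs with a common start, these are the expected sample variances in the two experiments.

**Theorem 5.2 (Round-off Acts as a Seed).** *Assume (A1)–(A4) and $\log^2(1/\varepsilon)\ll b\ll1/\varepsilon$. There are $T_*,\sigma_0>0$ with the following property. Fix $\sigma\in(0,\sigma_0)$ and put $T_1=\Phi(z_0)$. Fix $T\in(T_1,T_1+T_*]$ and any $h_0>0$. Start all runs at $z_0$, and let*

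$$W=\{t:|\varepsilon t-T_1|\le h_0\}.$$

1. *The experiments can be coupled so that w.h.p. $|X^i_t-Y^i_t|\le\delta^{4/5}$ for all $i$ and all $t\le T/\varepsilon$.*
2. *$\liminf V_{\rm round}>0$ and $V_{\rm round}/V_{\rm seed}\to1$.*
3. *If run $i$ instead starts at $c_iz_0$, for fixed distinct $c_i\ge1$, then part 1 holds with $W=\emptyset$.*

The proof is in Appendix D. In part 3, all the initial weights represent the same network function, yet runs that share every minibatch behave as fully independent runs.

**Dependence on Precision:** The upper limit on $b$ has the right order. A step amplifies errors by at most a constant factor near the ray. If $b\ge CT/\varepsilon$ with $C$ large, every run therefore stays within $o(1)$ of $e^{-\varepsilon t}z_0$, and $V_{\rm round}\to0$.

## 6. Conclusion

In the regime studied here, round-off and the seed produce equal variances because round-off selects which minibatches affect the result. The spikes make this selection random at every precision in the stated range.

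Several restrictions remain. Rounding is modeled as random rather than bit-exact. We do not treat momentum, discontinuous test metrics, or training before interpolation. For identical starting weights, we do not remove the shared window around the first spike. For small batches Theorem 4.1 still applies, but we have not bounded its right side.

## Appendix A. Proof of the Decoupling Inequality (Theorem 4.1)

We use repeatedly that $\varepsilon^{-C}=\delta^{-o(1)}$ and $e^{-c/\varepsilon}\le\delta^2$ for fixed $c,C>0$.

**Lemma A.1 (Tracking).** *Let $K$ be a compact set of stable points. There are $c,C>0$ such that the following holds for small $\varepsilon$. If $\bar z_t=e^{-\varepsilon t}z\in K$ for $0\le t\le n$, then with probability at least $1-\varepsilon^3$,*

$$\|A_{\xi_{t-1}}(\bar z_{t-1})\cdots A_{\xi_j}(\bar z_j)\|\le\varepsilon^{-C}e^{-c(t-j)}\qquad(0\le j\le t\le n).\tag{4}$$

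*On this event, whatever the rounding errors, a run with $|X_0-z|\le\delta^{9/10}$ satisfies, for $t\le n$ and a larger $C$,*

$$|X_t-\bar z_t|\le\tfrac12\delta^{4/5},\qquad \operatorname{dist}(X_t,M)\le\varepsilon^{-C}\big(e^{-ct}|X_0-z|+\delta\big).$$

*Proof.* At a stable point, the product $\Pi$ of some fixed number of matrices has $\mathbb E\log\|\Pi\|<0$. Hence $\mathbb E\|\Pi\|^q<1$ for all small $q>0$. This persists when the factors are evaluated at nearby points of a nearby ray.

Cover $K$ by finitely many such neighborhoods, take a common $q$, and cut $[j,t]$ into the corresponding independent blocks. The $q$-th moment of the left side of (4) is then at most $Ce^{-c(t-j)}$. Since $n=O(1/\varepsilon)$, Markov's inequality and a union bound give (4).

The difference $u_t=X_t-\bar z_t$ obeys

$$u_{t+1}=e^{-\varepsilon}\big(I-\nabla^2L_{\xi_t}(\bar z_t)\big)u_t+\delta D(\bar z_{t+1})\zeta_t+O(|u_t|^2+\delta^2).\tag{5}$$

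The linear part multiplies tangent vectors by $e^{-\varepsilon}$, and (4) controls it on normal vectors. Induction gives $|u_t|\le\varepsilon^{-C}\delta^{9/10}$. The second bound follows by taking the normal component of (5), since this component equals the distance to $M$ up to $O(|u_t|^2)$. ∎

**Proof of Theorem 4.1.** At time $t$, put $\xi_t=\xi^i_t$, where $i$ is the least index for which $Y^i_t$ is active, or $i=1$ if there is none. The index is determined by the past, so $\xi$ is i.i.d.

Next compare the unrounded updates of $X^i$ and $Y^i$. If they differ by at most $\delta^{3/2}$, round them using a maximal coupling. Otherwise use the same $\zeta$ for both. Do this independently over $i$. Both experiments then have the correct laws.

Near $K$, two rounding distributions whose centers differ by at most $\delta^{3/2}$ have total variation distance $O(\delta^{1/2})$. So w.h.p. every maximal coupling used near $K$ before time $T/\varepsilon$ produces equal values.

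Choose $h$ so that the closed $2h$-neighborhood of $K$ in $M$ is compact and stable. Whenever $Y^i_j$ is inactive, follow the ray from its nearest point of $K$ until the first step $n$ at which the ray is at distance at least $h$ from $K$. By a union bound, w.h.p. (4) holds on all these segments, for both $\xi$ and $\xi^i$. Assume these events, and that no two runs are active together outside $W$.

Fix $i$ and suppose $X^i_j=Y^i_j$. If this point is active, the two runs use the same minibatch and remain equal. If it is inactive, Lemma A.1 keeps them within $\delta^{4/5}$ of each other until time $j+n$. It suffices to show that they meet again by that time, provided it is at most $T/\varepsilon$.

Suppose they do not. Then they use the same $\zeta_t$ throughout, and we subtract their equations (5). The Hessians take values in the normal space. The tangential difference is therefore $O(\delta^{8/5}/\varepsilon)$, whichever minibatches are used.

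During the last $c'/\varepsilon$ steps the ray is at distance at least $h/2$ from $K$. Thus $Y^i$ is active and $\xi_t=\xi^i_t$ during those steps. By (4), the normal difference before the last step is at most $\varepsilon^{-C}(e^{-cc'/\varepsilon}+\delta^{8/5})$. The last unrounded updates consequently differ by $o(\delta^{3/2})$. The maximal coupling is used and the runs meet, a contradiction. ∎

## Appendix B. The Dynamics of a Spike

The *frozen dynamics* is (1) with $\varepsilon=\delta=0$.

### B.1 Local Coordinates and the Stability Threshold

Use orthogonal projection onto $T_{z_*}M$ as a chart for $M$. Write a nearby point as $(z,v)$, where $z$ is its projection onto $M$ and $v=(a,w)$ is its normal displacement in an analytic, scale-invariant orthonormal frame. The scalar $a$ is the component along the top eigenvector. Weight decay multiplies all these coordinates by $e^{-\varepsilon}$.

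A frozen step extends holomorphically and has the form

$$z^+=z+O(|v|^2),\qquad v^+=A_\beta(z)v+O(|v|^2),\qquad A_\beta=\operatorname{diag}(1-S,B)+O(\sigma),$$

where $\|B(z_*)\|<1$ by (A2).

We choose a small aperture $\nu$, then a small radius $R_0$, and finally a small $\sigma$. We work on $|z-z_*|<R_0$, with holomorphic bounds on the complex ball of twice that radius. Constants are independent of $\sigma$ through Lemma B.1. After that $\sigma$ is fixed, and all constants except $C_*$ may depend on it.

The *cone* $|w|\le\nu|a|$ is preserved by a step when $|a|$ is small. In the cone,

$$z^+=z-\tfrac12a^2\nabla S+O(\nu a^2),\qquad a^+=(1-S)a+q(z)a^2+O(\sigma|a|+\nu a^2),\tag{6}$$

with $q$ analytic and constants independent of $\nu$. The first formula holds because the tangential part of $\nabla^3L[e,e]$ is $\nabla S$, by first-order eigenvalue perturbation. Homogeneity gives $\langle z,\nabla S\rangle=-2S$, so $\nabla S\neq0$.

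For $|u|\le\nu$, write

$$A_\beta(z)(1,u)=-m_\beta(z,u)\,\big(1,\varphi_\beta(z,u)\big).$$

Each $\varphi_\beta(z,\cdot)$ is a uniform contraction of the complex ball $|u|\le\nu$. Also $m_\beta=S-1+\sigma g_\beta(z)+O(\sigma\nu)$, where $g_\beta(z)$ is defined as in (A3), and $\log m_\beta$ is $O(\sigma)$-Lipschitz in $u$.

Iterate $u_{n+1}=\varphi_{\xi_n}(z,u_n)$. By contraction, $\mathbb E\log m_{\xi_n}(z,u_n)$ converges exponentially and uniformly to a holomorphic function of $z$ alone. Products of the $m_\beta$ along two slope orbits have bounded ratio, and the vectors $(1,u)$ span the normal space. These products are therefore comparable to the norms of the matrix products, even if $z$ varies with time. So for real $z$ the limit is $\Lambda(z)$.

The holomorphic function $\chi(z,u_0)=\sum_{n\ge0}\big(\mathbb E\log m_{\xi_n}(z,u_n)-\Lambda(z)\big)$ is $O(\sigma\nu)$. It gives the decomposition

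$$\log m_\beta(z,u)=\Lambda(z)+\Delta_\beta(z,u)+\chi(z,u)-\chi\big(z,\varphi_\beta(z,u)\big),\qquad \sum_\beta p_\beta\Delta_\beta=0.\tag{7}$$

Here $\Delta_\beta=\sigma g_\beta/(S-1)+O(\sigma\nu)$. By (A3), its variance is at least $c\sigma^2$ for real arguments.

Cauchy's estimate gives $\Lambda=\log(S-1)+O(\sigma)$ in $C^1$. Thus $\Lambda$ strictly increases toward the origin along rays. The implicit function theorem gives the function $\Phi$ of Section 5.1, with its $O(\sigma)$ error in $C^1$, and $\Lambda\le-c\Phi$ in the chart where $\Phi\ge0$. Farther out on these rays, each $A_\beta$ is a strict contraction. Hence all points with $\Phi>0$ are stable.

Replacing $f$ by $-f$ if necessary, (6) gives, for real states in the cone and $F\in\{\Phi,f\}$,

$$ca^2\le F(z^+)-F(z)\le Ca^2,\qquad |z^+-z|\le Ca^2.\tag{8}$$

### B.2 Restraint and Landing

Call a real state *admissible* if it lies in the cone and

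$$|z-z_*|<R_0/2,\qquad 0\le\Phi(z)\le\sigma,\qquad 0<|a|\le\sigma.$$

**Lemma B.1 (Restraint).** *For every minibatch sequence $\xi$, the frozen orbit of an admissible state $x$ stays within $C\sigma$ of $x$. It converges to a point $Z(x,\xi)\in M$ with $0<\Phi(Z)\le C\sigma$.*

*Proof.* Put $y=2-S(z)$ and $\mu=1-S(z)$. The substitution $\tilde a=a+qa^2/(\mu-\mu^2)$ removes the term $qa^2$ from (6).

Let $R=C_1\sigma$, with $C_1$ to be chosen and $\sigma$ small enough that $R\ll\nu$. Consider the orbit until $\max(|a|,|y|)$ first exceeds $R$. By (6), $y$ increases by at least $ca^2$ per step. Hence $\sum a_t^2\le CR$, and $z$ moves by at most $CR$. With $c_0=\frac12|\nabla S|^2$ evaluated at the initial point,

$$y^+-y=c_0a^2\big(1+O(\nu)\big),\qquad (\tilde a^+)^2-\tilde a^2=a^2\big(-2y+O(\sigma+\nu R)\big).$$

The leading terms cancel in $\mathcal E=c_0\tilde a^2+y^2$, which changes by $O(\sigma+\nu R)a^2$ per step. Initially $\mathcal E=O(\sigma^2)$, so

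$$\mathcal E\le C'\sigma^2+C(\sigma+\nu R)R.$$

An exit would require $\mathcal E\ge cR^2$, where $c$ and $C$ do not depend on $\nu$. This is impossible for small $\nu$ and large $C_1$. Thus $\sum a_t^2\le C\sigma$, the orbit converges, and (8) gives the bounds on $\Phi(Z)$. ∎

**Lemma B.2 (Landing).** *For almost every $\xi$, the following hold at every admissible $x$.*

*(a) The map $Z(\cdot,\xi)$ extends analytically to a neighborhood of $x$.*

*(b) If a rounded run has $X_0\to x$, its first time $\theta$ within $\delta^{9/10}$ of $M$ satisfies $\varepsilon\theta\to0$ and $X_\theta\to Z(x,\xi)$. Until then it stays within $o(1)$ of the frozen orbit.*

*Proof.* For a stable $z$, choose $\ell$, $\gamma>0$ and $q\in(0,1)$ so that the i.i.d. variables

$$\psi_j=\gamma+\|A_{\xi_{(j+1)\ell-1}}(z)\cdots A_{\xi_{j\ell}}(z)\|$$

have $\mathbb E\psi_j^q<1$. While a rounded orbit, or a complex frozen orbit, stays in a small neighborhood of $z$,

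$$|v_{(j+1)\ell}|\le\psi_j|v_{j\ell}|+C\delta.$$

By Borel–Cantelli, almost surely $\psi_0\cdots\psi_j$ decays exponentially and $\sum_{i\le j}\psi_i\cdots\psi_j$ grows at most polynomially. Countably many such neighborhoods cover the stable points of the chart. Fix $\xi$ with both properties for all of them.

From some time $j_0\ell$ on, the orbit of $x$ lies in one of these neighborhoods, with its limit in the interior. Any orbit that stays there from $j_0\ell$ to $t$ satisfies

$$|v_t|\le Ce^{-ct}+C\delta t^C.$$

Its base point moves by $O(|v_t|^2+\varepsilon+\delta)$ per step.

Choose a large $n$ and use continuity on $[0,n]$. Induction then shows that complex frozen orbits starting near $x$ never leave the neighborhood and converge uniformly. This proves (a).

Similarly, for $n\le t\le\sqrt{b/\varepsilon}$, the rounded run is within $Ce^{-cn}+o(1)$ of $Z(x,\xi)$. At the end of that interval it is within $\delta^{9/10}$ of $M$. Also $\theta>n$ for small $\varepsilon$, because $a_t\ne0$ along the frozen orbit. Letting $n\to\infty$ proves (b). ∎

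### B.3 The Landing Point Depends on the Amplitude

For $\kappa\ge1$ and $\rho>0$, let $\mathcal C$ be the set of holomorphic curves $\Gamma(s)=(z(s),a(s),w(s))$ on $|s|<2\kappa$ with the following properties:

- $\Gamma(0)\in M$ is within $R_0/3$ of $z_*$, and $|\Gamma(s)-\Gamma(0)|\le\sigma^2$.
- For real $s$, the state $\Gamma(s)$ is real, lies in the cone, and has $|a(s)|\ge\rho|s|/2$.
- For real $s$ and $F\in\{\Phi,f\}$, we have $|z(s)-z(0)|\le (C/c)\big(F(z(s))-F(z(0))\big)$, with the constants of (8).

By Montel's theorem $\mathcal C$ is compact. So is the subset $\mathcal C_0$ on which $\Phi(z(0))=0$. If $\Gamma\in\mathcal C_0$, then $\Gamma(s)$ is admissible for real $s\ne0$.

**Lemma B.3 (No Atoms).** *For $F\in\{\Phi,f\}$, as $h\downarrow0$,*

$$\omega_{\kappa,\rho}(h):=\sup_{\Gamma\in\mathcal C_0}\mathbb E\operatorname{Leb}\Big\{(s,s')\in[-\kappa,\kappa]^2:\big|F(Z(\Gamma(s),\xi))-F(Z(\Gamma(s'),\xi))\big|\le h\Big\}\longrightarrow0.$$

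*Proof.* We first show that arbitrarily small spikes have positive probability. For each small $\gamma>0$ there is $p(\gamma)>0$ such that

$$\mathbb P\big(\Phi(Z(x,\xi))\le C\gamma\big)\ge p(\gamma)\quad\text{for all admissible }x\text{ with }a^2\le\gamma,\ \Phi(z)\le\gamma,\tag{9}$$

where $C$ does not depend on $\gamma$.

If $\Phi(z_t)$ never reaches $\gamma$, the event in (9) holds. Otherwise, stop when it first does. By (8) and $|a^+|\le2|a|$, both $a^2$ and $\Phi$ are then at most $C\gamma$. By (7), the quantity $\log|a_t|+\chi(z_t,w_t/a_t)$ has increments

$$\Lambda(z_t)+\Delta_{\xi_t}+O(|a_t|),$$

and from now on $\Lambda(z_t)\le-c\gamma$.

At every state, some minibatch has $\Delta_\beta\le-c$. Prescribe such minibatches for $N$ steps, which has probability at least $(\min p_\beta)^N$. During these steps $a$ decays geometrically and contributes at most $C\gamma$ to $\sum a_t^2$.

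Afterward, the exponential maximal inequality shows that with probability at least $1/2$, the sum of the next $n$ terms $\Delta$ is at most $C/\gamma+c\gamma n/4$ for every $n$. For $N=N(\gamma)$ large enough, induction then gives $|a|\le\gamma^2e^{-c\gamma n/2}$ after $n$ further steps. Summing and using (8) proves (9).

Now fix $\Gamma\in\mathcal C_0$. Consider the event that $\Phi(Z(\Gamma(s),\xi))\le C\gamma$ for some rational $s\in(0,\kappa)$. Given any first $n$ minibatches, we can take $s$ so small that the state at time $n$ satisfies the hypotheses of (9). The event thus has conditional probability at least $p(\gamma)$ for every $n$. By Lévy's zero-one law it has probability one. Hence, almost surely,

$$\inf_{0<s<\kappa}\Phi(Z(\Gamma(s),\xi))=0.$$

By (8) and the definition of $\mathcal C_0$, the function $F(Z(\Gamma(s),\xi))-F(z(0))$ is strictly positive and at most $C\Phi(Z(\Gamma(s),\xi))$. It is therefore not constant on $(0,2\kappa)$. It is analytic there by Lemma B.2, so its level sets are countable. The same argument applies to $s<0$.

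Consequently the expectation in the lemma decreases to zero for each $\Gamma$. By Lemma B.2 and Fatou's lemma, it is upper semicontinuous in $\Gamma$. Dini's theorem gives uniform convergence on $\mathcal C_0$. ∎

## Appendix C. From Round-off to a Spike (Theorem 5.1)

We show that a run enters the nonlinear regime near a curve $\Gamma(s)$. The minibatches determine the curve, and round-off gives $s$ a bounded density.

We may assume $|z-z_*|<R_0/2$. Otherwise, Lemma A.1 carries the run to such a point with $\Phi>0$, and we restart there. Conditioning also on the earlier rounding errors can only increase the expectation in (3).

Put $\bar z_t=e^{-\varepsilon t}\pi(X_0)$, $u_0=0$, and $u_{t+1}=\varphi_{\xi_t}(\bar z_t,u_t)$. While the ray is in the chart, (7) gives

$$G_t:=\sum_{j<t}\big(\log m_{\xi_j}(\bar z_j,u_j)-\varepsilon\big)=\sum_{j<t}\Delta_{\xi_j}(\bar z_j,u_j)+\sum_{j<t}\Lambda(\bar z_j)+O(1).\tag{10}$$

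The first sum on the right is a martingale with bounded increments and conditional variances bounded below. Let $P_{t,j}$ be the product of the matrices $e^{-\varepsilon}A_{\xi_i}(\bar z_i)$ over $j\le i<t$. By Section B.1,

$$\|P_{t,j}\|\le Ce^{G_t-G_j},\qquad P_{t,j}(1,u_j)=\pm e^{G_t-G_j}(1,u_t).$$

**Step 1: The onset time.** Define an amplitude scale and a stopping time, both determined by $\xi$:

$$r_t^2=\delta^{9/5}e^{2G_t}+\delta^2\sum_{j=1}^te^{2(G_t-G_j)},\qquad \tau_0=\min\{t:r_t\ge\varepsilon^4\}.$$

Then $r_t\ge\delta$, consecutive values of $r_t$ are comparable, and $\|P_{t,j}\|\le Cr_t/r_j$.

Let $\alpha=C_2\log(1/\varepsilon)/b$. Reaching $r_t\ge\varepsilon^4$ requires $G_t-G_j\ge cb$ for some $j<t$. While $\Lambda(\bar z_t)\le-\alpha$, Azuma's inequality bounds the probability of this, for a given pair, by

$$\exp\Big(-c\,\frac{(b+\alpha(t-j))^2}{t-j}\Big)\le e^{-c\alpha b}\le\varepsilon^3$$

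if $C_2$ is large. Hence w.h.p. $\Lambda(\bar z_t)\ge-\alpha$ from time $\tau_0$ on.

For each small fixed $h>0$, the drift in (10) between times $\Phi(z)/\varepsilon$ and $(\Phi(z)+h)/\varepsilon$ is at least $ch^2/\varepsilon$. This dominates both $b$ and the martingale. Therefore $\varepsilon\tau_0\to\Phi(z)$ in probability. Since the drift up to that time is negative and of order $1/\varepsilon$, we also have $G_{\tau_0}\le0$ w.h.p.

**Step 2: The amplitude has a bounded density.** The linearized normal displacement is

$$v^{\rm lin}_t=P_{t,0}v_0+\delta\sum_{j=1}^tP_{t,j}D_j\zeta_{j-1},$$

where $D_j$ is $D(\bar z_j)$ followed by projection onto the normal frame. Its singular values are bounded above and below. Cauchy–Schwarz gives $|v_t^{\rm lin}|\le C\varepsilon^{-1/2}r_t$.

Suppose $|v_j|\le r_j/\varepsilon$ for all $j<t\le\tau_0$. Then $|v_j|\le C\varepsilon^3$ and $|z_j-\bar z_j|\le C\varepsilon^5$. The linearization error at step $j$ is thus $O(\varepsilon^2r_j)$. Propagating and summing these errors gives $|v_t-v^{\rm lin}_t|\le C\varepsilon r_t$, which closes the induction.

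At each step, $w_t^{\rm lin}-u_ta^{\rm lin}_t$ is multiplied by the contraction $e^{-\varepsilon}(B+O(\sigma))$ and receives an $O(\delta)$ input. It therefore remains $O(\delta^{9/10})$. With $s=a^{\rm lin}_{\tau_0}/r_{\tau_0}$, we obtain

$$z_{\tau_0}=\bar z_{\tau_0}+O(\varepsilon^5),\qquad v_{\tau_0}=r_{\tau_0}\big(s(1,u_{\tau_0})+o(1)\big).\tag{11}$$

Given $\xi$, the variable $s$ is an affine function of independent uniform variables. When $G_{\tau_0}\le0$, its mean is $o(1)$ and its variance lies in $[c,C]$. Its density is log-concave, and a log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007). So $s$ has conditional density at most $C$.

Fix $\gamma>0$, and choose $\kappa\ge1$ so that $|s|>\kappa$ has conditional probability at most $\gamma$.

**Step 3: The ascent is short.** For $t\ge\tau_0$, redefine $r_t=r_{\tau_0}e^{G_t-G_{\tau_0}}$. For a fixed $\rho\in(0,1)$, let $\tau$ be the first time that $r_t\ge\rho$. We claim there is $\kappa_1$, depending on $\gamma$ but not on $\rho$ or $z$, such that with probability at least $1-\gamma-o(1)$,

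$$\sum_{t=\tau_0}^{\tau}(1+\tau-t)\,r_t\le\kappa_1\rho,\qquad \tau-\tau_0\le\varepsilon^{-1/2},\qquad \min_{\tau_0\le t\le\tau}r_t\ge\delta^{1/2}.\tag{12}$$

Call $\log(\rho/r_t)$ the *depth*. Since $b\gg\log^2(1/\varepsilon)$, we can choose $\ell_*$ with

$$\log(1/\varepsilon)\ll\ell_*\ll\min(1/\alpha,\varepsilon^{-1/4}).$$

We need the following estimate for $j\ge1$ and $\ell\le\ell_*$. From depth at most $j$, except with probability $Cj/\ell$, the walk reaches depth $0$ within $\ell^2$ steps and before reaching depth $\ell$.

To prove it, use (10) to write the depth as $x_t+O(1)$. The process $x_t$ has increments bounded by some $C_3$, drift at most $\alpha$, and conditional variance at least $c$. Shift it so that it always exceeds the depth by at least $C_3$. We may assume $\ell/j$ is large. Stop when $x_t\le C_3$ or $x_t\ge\ell$.

Until then, the nonnegative quantity $x_t(4\ell-x_t)$ has drift at most $4\ell\alpha-c\le-c/2$. It starts below $Cj\ell$ and is at least $3\ell^2$ at the upper exit. Optional stopping bounds the probability of that exit by $Cj/\ell$ and the mean exit time by $Cj\ell$. Markov's inequality completes the estimate.

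Apply it for $j=1,2,4,\dots$, up to the first $j\ge4\log(1/\varepsilon)$. Start at the first time $\tau^{(j)}\ge\tau_0$ with depth at most $j$, and take $\ell_j=\min(\kappa_2j^2,\ell_*)$. The total failure probability is at most $C/\kappa_2+o(1)$, and we choose $\kappa_2\ge C/\gamma$.

On the remaining event, the largest $j$ gives the last two bounds in (12). Also $\tau-\tau^{(j)}\le\kappa_2^2j^4$, and $r_t\le\rho e^{-j}$ before $\tau^{(j)}$. The sum in (12) is therefore at most $C\kappa_2^4\rho\sum_jj^8e^{-j}$, which proves the claim.

**Step 4: The run follows an analytic curve.** Fix minibatches satisfying (12). From time $\tau_0$, consider unrounded complex steps, including weight decay, with additive errors $e_t$. Allow all data with

$$|z_{\tau_0}-\bar z_{\tau_0}|<\varepsilon,\qquad |v_{\tau_0}|<4\kappa r_{\tau_0},\qquad |e_t|<\varepsilon r_t.$$

As long as $|v_j|\le C\kappa r_j$, we have

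$$|z_t-\bar z_t|\le\varepsilon+\sum_{\tau_0\le j<t}\big(C'r_j^2+\varepsilon r_j\big),$$

where $C'$ denotes constants depending on $\kappa$ and $\kappa_1$. By (12), $\sum_t(|z_t-\bar z_t|+|v_t|)\le C'\rho+o(1)$. Variation of constants now gives

$$|v_t-P_{t,\tau_0}v_{\tau_0}|\le\big(C'\rho+o(1)\big)r_t.\tag{13}$$

For small $\rho$, this closes the induction through time $\tau$. Thus $v_t/r_t$ and $z_t-\bar z_t$ are uniformly bounded holomorphic functions of the data.

Let $\Gamma^\varepsilon(s)$, for $|s|<2\kappa$, be the state at time $\tau$ for the ideal data

$$z_{\tau_0}=\bar z_{\tau_0},\qquad v_{\tau_0}=r_{\tau_0}s(1,u_{\tau_0}),\qquad e_t=0.$$

For these data, the left side of (13) vanishes at $s=0$. The Schwarz lemma therefore gives $|a_t|\ge r_t|s|/2$ when $\rho$ is small. For real $s$ the orbit stays in the cone. Weight decay leaves $F(z_t)-F(\bar z_t)$ unchanged and shrinks $z_t-\bar z_t$, so summing (8) gives the last condition defining $\mathcal C$. After decreasing $\rho$ again, we have $\Gamma^\varepsilon\in\mathcal C$. Moreover $\Phi(\Gamma^\varepsilon(0))=\Phi(\bar z_\tau)\to0$ in probability.

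The actual run has data (11) and errors $e_t=O(\delta)=o(\varepsilon r_t)$. For $|s|\le\kappa$, these differ from the ideal data by a vanishing fraction of the allowed radii. The Schwarz lemma on the complex line joining the two sets of data gives

$$X_\tau=\Gamma^\varepsilon(s)+o(1),\qquad |a_t|\ge\big(|s|/2-o(1)\big)r_t\quad(\tau_0\le t\le\tau).$$

Before $\tau_0$ the run is within $C\varepsilon^3$ of $M$. Since $s$ has bounded density, outside an event of vanishing probability the run stays farther than $\delta^{9/10}$ from $M$ on $[\tau_0,\tau]$, and is farther than $\varepsilon$ at time $\tau$. So $\theta$ is its first return after $\tau$.

**Step 5: Conclusion.** Take a second run with the same start and minibatches but independent rounding errors. It has the same $\tau$ and $\Gamma^\varepsilon$, a conditionally independent parameter $s'$, and a return point $\hat Z'$.

Outside an event of probability $3\gamma+o(1)$, the triple $(\Gamma^\varepsilon,s,s')$ lies in the compact set $\mathcal C\times[-\kappa,\kappa]^2$. Every subsequential limit of this restricted law has $\Gamma\in\mathcal C_0$ and a density at most $C^2$ in $(s,s')$.

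The minibatches after $\tau$ form a fresh sequence $\xi'$. By Lemma B.2, the return points converge jointly in law to $Z(\Gamma(s),\xi')$ and $Z(\Gamma(s'),\xi')$, and $\varepsilon(\theta-\tau)\to0$. Since $\gamma$ is arbitrary, $\varepsilon\theta\to\Phi(z)$. The bounds (2) follow from Lemma B.1, (8), (13) and the definition of $\mathcal C_0$. We also obtain

$$\limsup_{\varepsilon\to0}\mathbb P\big(|F(\hat Z)-F(\hat Z')|\le2h\big)\le3\gamma+C^2\omega_{\kappa,\rho}(2h).$$

Conditional independence gives

$$\sup_c\mathbb P\big(|F(\hat Z)-c|\le h\mid\xi\big)^2\le\mathbb P\big(|F(\hat Z)-F(\hat Z')|\le2h\mid\xi\big).$$

By Jensen's inequality, (3) holds with $\omega(h)=\inf_\gamma\big(3\gamma+C^2\omega_{\kappa,\rho}(2h)\big)^{1/2}$, maximized over the two choices of $F$. The parameters $\kappa$ and $\rho$ depend on $\gamma$ but not on $z$. Lemma B.3 shows that $\omega(h)\to0$. ∎

## Appendix D. Proof of the Equivalence (Theorem 5.2)

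**Iterating the spikes.** For one run, put $\theta_0=0$ and $Z_0=z_0$. Let $\theta_j$ and $Z_j$ be the successive return times and points of Theorem 5.1. Define

$$T_0=0,\qquad T_{j+1}=T_j+\Phi(Z_j).$$

By (2), the threshold point $e^{-\Phi(Z_j)}Z_j$ is within $C(\sigma+T_{j+1}-T_1)$ of $z_*$, with $C$ independent of $\sigma$. For small $T_*$ and $\sigma_0$, it thus stays within $R_0/4$ of $z_*$ as long as $T_j\le T_1+2T_*$. We stop the sequence once $T_j$ exceeds this value.

Theorem 5.1 holds along every convergent sequence of starting points, so it holds uniformly on compact sets of allowed points $z$. By (2) and (3), each $\Phi(Z_j)$ is bounded away from zero in probability. The strong Markov property therefore lets us apply the theorem any fixed number of times. In particular $\varepsilon\theta_j-T_j\to0$ in probability.

Choose $h_1>0$ with $\omega(h_1)<1/2$. In the limit, each new increment $\Phi(Z_j)$ exceeds $h_1$ with conditional probability at least $1/2$. Hence the probability that the sequence has not stopped before index $N$ is at most $q_N+o(1)$, where $q_N\to0$.

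**Separating the spikes.** Apply Theorem 4.1 with

$$K=\big\{z\in M:\ h\le\Phi(z)\le T_1+1,\ \ |e^{-\Phi(z)}z-z_*|\le R_0/3\big\},$$

where $h\le h_0/2$ is small. By Lemma A.1, w.h.p. a run is active before time $T/\varepsilon$ only when $T_j-2h\le\varepsilon t\le T_j+h$ for some $j\ge1$. Times with $j=1$ lie in $W$. So two runs can be active together outside $W$ only if some $T_j$ of the first, with $j\ge2$, is within $3h$ of some $T'_{j'}$ of the second.

Condition on all minibatches, on the whole second run, and on the first run up to time $\theta_{j-2}$. This fixes $T'_{j'}$ and $T_{j-1}$. The later rounding errors of the first run remain independent and uniform. Since $T_j=T_{j-1}+\Phi(Z_{j-1})$, estimate (3) gives

$$\mathbb P\big(|T_j-T'_{j'}|\le3h\big)\le\omega(3h)+o(1).$$

The coupling therefore fails with probability at most

$$kq_N+k^2N^2\omega(3h)+o(1).$$

Choosing $N$ large and then $h$ small makes the limit superior arbitrarily small. A diagonal choice of couplings proves part 1.

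For part 3, the first spike times are the distinct constants $T_1+\log c_i$. For small $h$ the corresponding active intervals are disjoint. Enlarge the upper bound on $\Phi$ in $K$ to include the initial points. The same argument then applies with $W=\emptyset$.

**The variances.** By the same conditioning, the probability that $T$ is within $3h$ of a spike time of a given run is at most $q_N+N\omega(3h)+o(1)$ for small $h$. So w.h.p. the run is near $M$ at time $n$, in the region where $f$ is Lipschitz, and $f$ takes the value $f(Z_j)+o(1)$ for some $j\ge1$. Since $f$ is bounded, part 1 gives $V_{\rm round}-V_{\rm seed}\to0$.

Finally, condition on all minibatches, on $X^2$, and on $X^1$ up to time $\theta_{j-1}$. Apply (3) with $F=f$ and sum over $j<N$:

$$\mathbb P\big(|f(X^1_n)-f(X^2_n)|\le h/2\big)\le q_N+N\omega(h)+o(1).$$

For large $N$ and small $h$, the right side is eventually below $1/2$. Hence $\liminf V_{\rm round}\ge h^2/16>0$, and part 2 follows. ∎
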